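\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}

\title{Frequentist Coverage of Bayesian Prediction Intervals under Arbitrary
Priors with Applications to Next Generation Reservoir Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian prediction intervals for a high-dimensional linear readout can
undercover severely when the prior is wrong. We show that one modeling choice
removes this failure for all priors at once. Give the noise variance a flat
prior, independent of the readout. For centered, jointly Gaussian features and
responses, the equal-tailed posterior predictive interval then has frequentist
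coverage at least $1-\alpha$. This holds for every readout prior, every true
readout, every feature covariance, every dimension, and every sample size
$n\ge3$. The proof rests on a new inequality for line integrals of Newtonian
potentials. Standard proper noise priors lose $O(1/n)$ in coverage, with no
dependence on dimension. The guarantee persists asymptotically for any
regression model whose prediction errors are approximately jointly Gaussian,
including quadratic next generation reservoir computing (NGRC) with diffuse
readouts. In the ridge benchmark, the known undercoverage phase gives way to
nominal coverage and agreement with split conformal prediction.
\end{abstract}

\section{Introduction}\label{sec:intro}

Forecasts of systems with memory often involve as many coefficients as
observations. A prior makes such problems tractable, whether it expresses small
norm, sparsity, low rank, or fading memory. In this regime the data do not
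overwhelm the prior. A forecaster therefore needs to know whether the resulting
prediction interval can be trusted when the prior is wrong.

Next generation reservoir computing (NGRC) raises this question directly, since
it trains a linear readout on a large polynomial expansion of lagged
observations \cite{Gauthier}. Popa, Basu, and Wells \cite{PBW} answer it for a
Gaussian prior and a known noise variance. In their isotropic benchmark, the
Bayesian interval matches the split-conformal interval only when the prior scale
equals the signal scale. For stronger signals it undercovers, and its limiting
coverage can be arbitrarily close to zero. They leave open both noise-scale
estimation and data-dependent regularization.

We show that learning the noise variance in a particular way eliminates the
undercoverage, whatever the prior. First, we prove a finite-sample guarantee
(Theorem~\ref{thm:main}). If the data are Gaussian and the noise variance has an
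independent flat prior, the ordinary posterior predictive interval covers with
probability at least $1-\alpha$. The readout prior may be discrete, multimodal,
or supported far from the truth. The posterior need not concentrate, and no
calibration sample is used.

Second, we treat proper noise priors such as the inverse-gamma and exponential
laws (Theorem~\ref{thm:proper}). The loss of coverage is of order $1/n$, with a
constant governed by the size of the posterior prediction errors. It follows
that every readout prior with a sixth moment is probability matching to order
$1/n$, in prior mean and in any dimension.

Third, we go beyond Gaussian features (Theorem~\ref{thm:universal}). For
arbitrary regression models, asymptotic coverage is at least nominal whenever
the prediction errors of finitely many posterior draws are approximately
jointly Gaussian. This covers the quadratic NGRC features of \cite{PBW} with any
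prior on diffuse readouts.

Finally, we give conditions under which the guarantee costs no width. When the
posterior has a single bulk, the learned noise variance adjusts until predictive
variance equals prediction error. The Bayesian and split-conformal intervals
then agree.

\section{Background}\label{sec:background}

We discuss earlier work on frequentist coverage of Bayesian prediction, on
misspecified priors in high dimension, and on the analytic tools used below.

\subsection{Bayesian and Conformal Uncertainty Quantification}

In regular models of fixed dimension with smooth priors, posterior predictive
quantiles have coverage error $O(1/n)$ \cite{Datta}. Exact coverage is known for
right-invariant priors in transformation models \cite{Severini}. Neither result
covers informative priors in proportional dimension.

The usual way to combine an arbitrary prior with finite-sample coverage is to
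replace the posterior predictive interval by another set. Conformal methods do
so under exchangeability \cite{Lei,FongHolmes,Ashouritaklimi}, and Hoff
\cite{Hoff} constructs Bayes-optimal regions with constant coverage. Burnaev and
Vovk \cite{BurnaevVovk} show that conformalizing changes the ridge interval
little in fixed dimension. Our result concerns the unmodified Bayesian interval.
To our knowledge, it is the first finite-sample guarantee of nominal coverage
for that interval that is uniform over readout priors and true parameters. It
requires rotation invariance \cite{Dawid}, which is stronger than
exchangeability.

\subsection{High-Dimensional Regression with a Misspecified Prior}

Precise results under prior mismatch are available for Gaussian priors
\cite{Barbier,PBW}. In that case, the noise estimate of MacKay \cite{MacKay}
makes the predictive variance close to the generalized cross-validation score,
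which is consistent for ridge risk \cite{Patil}. This anticipates
Corollary~\ref{cor:ridge}, but it relies on the estimator being linear. Good
calibration of empirical Bayes has also been observed in random-feature
classification \cite{Clarte}. Moran, Ro\v ckov\'a, and George \cite{Moran} argue
for independent rather than conjugate variance priors on grounds of variance
estimation. Recent work notes that a fitted noise level absorbs misfit and can
hide it from diagnostics \cite{DeBoi}. We show that this absorption protects
predictive coverage, including for posteriors with no tractable description.

\subsection{Superharmonic Marginals and Variance Inequalities}

Superharmonic marginal likelihoods yield minimax estimators \cite{Stein} and
improved predictive densities \cite{Komaki,GLX}. Here superharmonicity comes
from the noise prior and is used to control coverage. Our variance bound
combines the dual form of Bochner's formula, as in Helffer and Sj\"ostrand
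\cite{HS}, with a Picone-type inequality for positive supersolutions. Related
ideas underlie the generalized Brascamp--Lieb inequalities of \cite{ABJ}. The
non-Gaussian extension uses the cavity and replica techniques of
\cite{Talagrand} and the leave-one-out importance weights of \cite{Gelfand}.

\section{Method}\label{sec:method}

\subsection{NGRC Forecasting}

Each forecast origin supplies a feature vector $r_i\in\R^p$ and a response
$y_i$. We observe $n$ pairs, with design matrix $R$ and response vector $y$, and
predict $y_*$ from $r_*$. Put $N=n+1$ and $(r_N,y_N)=(r_*,y_*)$. Let $\bar R$
and $\bar y$ collect all $N$ rows. As in the high-dimensional theory of
\cite{PBW}, the rows are independent and identically distributed. The
\emph{Gaussian benchmark} is
\begin{equation}\label{eq:truth}
r_i\sim \mathcal N(0,\Sigma),\qquad y_i=r_i^\top w_0+\varepsilon_i,\qquad
\varepsilon_i\sim \mathcal N(0,\sigma^2),
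\end{equation}
where $\varepsilon_i$ is independent of $r_i$ and $\sigma>0$. The prediction
risk of a readout $w$ is
$\mathcal E(w)=\sigma^2+(w-w_0)^\top\Sigma(w-w_0)$.

\subsection{Uncertainty Quantification at the Readout Layer}

Write $\varphi_v$ for the $\mathcal N(0,vI)$ density in any dimension. The
working model gives the readout a prior probability measure $\pi$. Independently,
it gives the noise variance $v$ a possibly improper prior density $h$. The
posterior is
\[
\Pi_n(dw,dv)\propto\varphi_v(y-Rw)\,\pi(dw)\,h(v)\,dv .
\]
The predictive distribution function and the equal-tailed interval are
\[
F_n(x)=\int\Phi\!\left(\frac{x-r_*^\top w}{\sqrt v}\right)\Pi_n(dw,dv),
\qquad
C_B=\bigl[F_n^{-1}(\alpha/2),\,F_n^{-1}(1-\alpha/2)\bigr].
\]
Let $U=F_n(y_*)$, so that $y_*\in C_B$ exactly when
$\alpha/2\le U\le1-\alpha/2$. Write $z=\Phi^{-1}(1-\alpha/2)$.

Our main choice is $h\equiv1$. The posterior of $w$ is then proportional to
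$\|y-Rw\|^{2-n}\pi(dw)$, and $F_n$ is a mixture of Student distributions with
$n-2$ degrees of freedom. A Gibbs sampler written for known variance needs one
additional update, $v=\|y-Rw\|^2/\chi^2_{n-2}$.

\section{Theory}\label{sec:theory}

We begin with the finite-sample result for Gaussian data. We then vary the noise
prior, pass to nonlinear features, and compare interval widths.

\paragraph{Coverage terminology.}
Coverage means $\Pp\{y_*\in C_B\}$, computed over the training sample and the
test pair with the true parameters held fixed. It is averaged over the prior
only in Corollary~\ref{cor:matching}.

\subsection{Finite-Sample Coverage for Every Prior}

\begin{theorem}[Coverage under an arbitrary prior]\label{thm:main}
Assume \eqref{eq:truth} and $n\ge3$. Let $h\equiv1$, or more generally let $h$
be bounded, nondecreasing, and not identically zero. For all $p$, $\Sigma$,
$w_0$, $\sigma$, and $\pi$, the posterior is almost surely proper, and
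\[
\Pp(U<t)\le t,\qquad \Pp(U>1-t)\le t,\qquad 0<t\le\tfrac12 .
\]
Consequently,
\[
\Pp\{y_*\in C_B\}\ge1-\alpha\qquad\text{for every }\alpha\in(0,1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound is sharp up to $O(1/n)$. If
$\pi$ is a point mass, the coverage is the probability that a $t_n$ variable
lies within $\pm\sqrt{n/(n-2)}\,t_{n-2,1-\alpha/2}$, which is
$1-\alpha+O(1/n)$.

The mechanism is geometric. The predictive density is proportional to the
$N$-sample marginal likelihood restricted to a line through $\bar y$. Rotation
invariance makes the direction of this line uniformly random. The flat variance
prior makes the marginal likelihood a Newtonian potential. The theorem thus
reduces to the following statement, in which only the direction is random.

\begin{proposition}[Line sections of a potential]\label{prop:line}
Let $N\ge4$, let $\nu$ be a finite nonzero measure on $\R^N$, and let $h$ be as
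in Theorem~\ref{thm:main}. Define
\begin{equation}\label{eq:m}
m(x)=\iint\varphi_v(x-\xi)\,\nu(d\xi)\,h(v)\,dv .
\end{equation}
For $h\equiv1$, this is a constant multiple of $\int\|x-\xi\|^{2-N}\nu(d\xi)$.
Fix $x_0\in\R^N$, let $u$ be uniform on the unit sphere, and suppose that
$\int_\R m(x_0+su)\,ds<\infty$ almost surely. Then
\[
\Pp\left\{
\frac{\int_{-\infty}^0m(x_0+su)\,ds}{\int_{-\infty}^\infty m(x_0+su)\,ds}<t
\right\}\le t,\qquad 0<t\le\tfrac12 .
\]
\end{proposition}

Intercepts, trends, and seasonal terms can also be included.

\begin{corollary}[Deterministic regressors]\label{cor:intercept}
Let $Z\in\R^{N\times k}$ be deterministic, with its first $n$ rows of rank $k$.
Add arbitrary vectors in the column space of $Z$ to the columns of
$[\bar R\ \bar y]$. Add the columns of $Z$ to the working model, with a flat
prior on their coefficients. Then Theorem~\ref{thm:main} holds for $n\ge k+3$.
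\end{corollary}

\paragraph{Why the noise prior matters.}
Three familiar alternatives have no such guarantee. Take $\Sigma=I_p$.

Fixing $v$ at its \emph{true} value $\sigma^2$ produces the undercoverage phase
of \cite{PBW}.

The conjugate prior $w\mid v\sim \mathcal N(0,v(n\lambda)^{-1}I_p)$ fails even
with $h\equiv1$. For $p<n$ and $\lambda\downarrow0$, its interval tends to the
least-squares interval computed with $n-2$ degrees of freedom in place of $n-p$.
If then $p/n\to\gamma\in(0,1)$, the coverage tends to
$2\Phi(z\sqrt{1-\gamma})-1<1-\alpha$.

The truncated Jeffreys prior $h(v)=v^{-1}\mathbf 1\{v\ge\epsilon\}$ fails for
$p=n$ and $\pi=\mathcal N(0,I_p)$. The marginal likelihood given $v$ has a
positive limit at $v=0$, so the posterior of $v$ collapses to zero as
$\epsilon\downarrow0$. The interval shrinks to the point $r_*^\top R^{-1}y$, and
its coverage tends to zero.

\subsection{Proper Noise Priors and Probability Matching}

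Suppose now that $h$ is a probability density and that, for some $\kappa>0$,
\begin{equation}\label{eq:kappa}
v\longmapsto e^{\kappa v}h(v)\quad\text{is nondecreasing.}
\end{equation}
The exponential law of rate $\kappa$ qualifies. So does the inverse-gamma law
with shape $a$ and scale $b$, for which $\kappa=(a+1)^2/(4b)$.

\begin{theorem}[Proper noise priors]\label{thm:proper}
Assume \eqref{eq:truth}, \eqref{eq:kappa}, and $n\ge3$. Put
$\mathcal R^3=\E\int\{\mathcal E(w)+v\}^3\,\Pi_n(dw,dv)$. There is an absolute
constant $C$ such that, for all $p$, $\Sigma$, $w_0$, $\sigma$, and $\pi$,
\[
\Pp\{y_*\in C_B\}\ge1-\alpha-C\log(2/\alpha)\,\frac{\kappa\mathcal R}{n}.
\]
\end{theorem}

Under a proper prior, coverage averages to exactly $1-\alpha$. A lower bound at
every parameter therefore limits overcoverage as well.

\begin{corollary}[Dimension-free probability matching]\label{cor:matching}
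In the setting of Theorem~\ref{thm:proper}, let $c(w_0,\sigma^2)$ denote the
coverage. For an absolute constant $C'$,
\[
\iint\bigl|c(w,v)-(1-\alpha)\bigr|\,\pi(dw)h(v)\,dv
\le\frac{C'\kappa\log(2/\alpha)}{n}
\Bigl(\|w^\top\Sigma w\|_{L^3(\pi)}+\|v\|_{L^3(h)}\Bigr).
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:proper}. The rate is the classical
one of \cite{Datta}, obtained here in prior mean with no smoothness assumption
on $\pi$ and no restriction on $p$.

\subsection{Quadratic NGRC Features}

Some condition on residual shape is unavoidable. Even in fixed dimension, a
Gaussian readout interval can undercover when the residuals are non-Gaussian
\cite[Corollary~1]{PBW}. We show that an asymptotic shape condition suffices.

For each $n$, let the pairs $(x_i,y_i)$ be i.i.d.\ with an arbitrary law.
Replace $r^\top w$ by an arbitrary regression function $f_\theta(x)$, with a
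prior $\pi_n$ on $\theta$. Write $e_i(\theta)=y_i-f_\theta(x_i)$. For the rest
of this section, take $h(v)=\mathbf 1\{v\ge v_0\}$ with fixed $v_0>0$.

\medskip
\noindent\textbf{Condition (G).}
For all fixed $j\ge0$ and $K\ge1$, let $(\theta_a,v_a)_{a\le K}$ be independent
draws from the posterior given the first $n-j$ observations. Let $\mathcal F$ be
generated by those observations and the draws. The $v_a$ are tight, and there
are tight, $\mathcal F$-measurable, positive semidefinite matrices $\Gamma_n$
such that
\[
\E\Bigl[\exp\Bigl\{\mathrm i\sum_{a\le K}t_ae_N(\theta_a)\Bigr\}
\,\Big|\,\mathcal F\Bigr]-\exp(-t^\top\Gamma_nt/2)\xrightarrow{\Pp}0
\qquad\text{for every }t\in\R^K.
\]

\begin{theorem}[Coverage beyond Gaussian features]\label{thm:universal}
Under Condition (G), $\liminf_{n\to\infty}\Pp\{y_*\in C_B\}\ge1-\alpha$.
\end{theorem}

The matrices $\Gamma_n$ may remain random in the limit. Thus the posterior may
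have many competing modes, and the predictive distribution need not be close to
Gaussian.

To apply the theorem, take the quadratic feature model of \cite{PBW}:
\[
r=\Sigma^{1/2}
\begin{pmatrix}G\\ \operatorname{svec}\{(GG^\top-I_d)/\sqrt2\}\end{pmatrix},
\qquad G\sim \mathcal N(0,I_d),\qquad y=r^\top w_0+\varepsilon .
\]
Here $\varepsilon\sim \mathcal N(0,\sigma^2)$ is independent of $G$, and
$\operatorname{svec}$ is an isometric vectorization of symmetric matrices. For a
coefficient vector $b$, let $\mathcal Q_d(b)$ be the symmetric matrix whose
vectorization is the quadratic block of $b$. Fix $B<\infty$ and a sequence
$\rho_n\to0$, and define the diffuse readouts by
\[
\mathcal W_n=\bigl\{w:\ \|\Sigma^{1/2}w\|\le B,\
\|\mathcal Q_d(\Sigma^{1/2}w)\|_{\op}\le\rho_n\bigr\}.
\]

\begin{corollary}[Quadratic NGRC with an arbitrary diffuse prior]\label{cor:ngrc}
For fixed $\sigma$ and any sequences $d=d_n$ and $\Sigma=\Sigma_n$,
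\[
\liminf_{n\to\infty}\ \inf_{w_0\in\mathcal W_n}\ \inf_{\pi:\,\pi(\mathcal W_n)=1}
\Pp\{y_*\in C_B\}\ge1-\alpha .
\]
\end{corollary}

The proofs are in Appendix~\ref{app:universal}. They use no random-matrix limit
and no relation between $p$ and $n$.

\subsection{Bayesian--Conformal Agreement in Proportional Dimension}

We return to \eqref{eq:truth}, with $\sigma$ fixed and the other parameters
varying with $n$. Let $\widehat w$ be a readout computed from the training
sample. Let $W_C$ be the width of the split-conformal interval centered at
$r_*^\top\widehat w$, based on absolute residuals from an independent
calibration sample of diverging size. Let $W_B$ be the width of $C_B$.

\begin{proposition}[Equality of predictive variance and risk]\label{prop:exact}
Let $(w_1,v_1)$ and $(w_2,v_2)$ be independent draws from $\Pi_n$, and put
$b_a=\Sigma^{1/2}(w_a-\widehat w)$. Suppose that, in probability,
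\[
v_1\to v_*>v_0,\qquad \|b_1\|^2\to P,\qquad b_1^\top b_2\to0,\qquad
\mathcal E(\widehat w)\to q,
\]
for finite constants $v_*$, $P$, and $q$. Then $v_*+P=q$. Both $W_B$ and $W_C$
converge in probability to $2z\sqrt q$, and $\Pp\{y_*\in C_B\}\to1-\alpha$.
\end{proposition}

Consider the isotropic ridge benchmark $\Sigma=I_p$,
$p/n\to\gamma\in(0,\infty)$, $\|w_0\|^2\to\tau_0^2$, and
$\pi=\mathcal N(0,\tau^2I_p/p)$. With known noise variance, the two widths agree
only at $\tau_0=\tau$, and the Bayesian interval undercovers for $\tau_0>\tau$
\cite[Section~4.4]{PBW}. Let $\mu$ be the Marchenko--Pastur limit of the
spectrum of $RR^\top/p$, and set
\[
L(v)=-\frac12\int\left\{\log(v+\tau^2x)
+\frac{\sigma^2+\tau_0^2x}{v+\tau^2x}\right\}\mu(dx).
\]

\begin{corollary}[Removal of the undercoverage phase]\label{cor:ridge}
Suppose that $L$ has a unique maximizer $v_*$ on $[v_0,\infty)$ and that
$v_*>v_0$. Then Proposition~\ref{prop:exact} applies to the ridge readout with
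normalized penalty $\lambda_*=\gamma v_*/\tau^2$. If $v_0<\sigma^2$, the
hypothesis holds for all but countably many $\tau_0\ge\tau$.
\end{corollary}

The proofs are in Appendix~\ref{app:exact}. In general $v_*\ne\sigma^2$. The
difference compensates for the part of the prediction error that posterior
uncertainty fails to represent.

\paragraph{Limitations.}
The guarantees are marginal. They are not conditional on the training sample or
the test feature, and they concern equal-tailed or one-sided intervals. The
finite-sample results use Gaussian data, while the result for quadratic features
is asymptotic. All results assume independent windows. For an absolutely regular
series with gaps of length $g$ between windows, the coupling in
\cite[Proposition~1]{PBW} transfers each coverage bound at a cost of $n\beta(g)$,
where $\beta$ is the mixing coefficient. Overlapping windows are not covered.

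\section{Conclusion}

For Gaussian data, an independent flat prior on the noise variance makes the
Bayesian prediction interval valid in finite samples under every readout prior.
A poor prior can widen the interval but cannot reduce its marginal coverage
below the nominal level. The conclusion extends approximately to common proper
noise priors and asymptotically to diffuse quadratic NGRC readouts. Two natural
questions remain. One is to characterize all noise priors with the exact
guarantee. The other is whether learning a noise spectrum gives similar
protection for overlapping windows.

\appendix
\section{Proofs and Technical Results}

\subsection{Background on Standard Technical Tools}

\paragraph{Analysis on the sphere.}
Let $\Delta_S$ be the Laplace--Beltrami operator on the unit sphere of $\R^N$.
Let $\E_u$ and $\Pp_u$ refer to the uniform law. The Ricci curvature is
$\rho=N-2$, and Bochner's formula gives, for smooth $\psi$,
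\begin{equation}\label{eq:bochner}
\E_u(\Delta_S\psi)^2=\E_u\|\nabla^2\psi\|_{\mathrm F}^2+\rho\,\E_u|\nabla\psi|^2 .
\end{equation}
The semigroup $P_t=e^{t\Delta_S}$ satisfies
$|\nabla P_tf|^2\le\rho(e^{2\rho t}-1)^{-1}\{P_t(f^2)-(P_tf)^2\}$
\cite[Theorem~4.7.2]{BGL}. Let $f$ be smooth with values in $[0,1]$. Then
$\psi=\int_0^\infty(P_tf-\E_uf)\,dt$ is a smooth solution of
$-\Delta_S\psi=f-\E_uf$, and
\begin{equation}\label{eq:grad}
|\nabla\psi|\le\frac{\sqrt\rho}{2}\int_0^\infty\frac{dt}{\sqrt{e^{2\rho t}-1}}
=\frac{\pi}{4\sqrt\rho}\le\frac1{\sqrt\rho}.
\end{equation}

\paragraph{The conditional posterior of the noise variance.}
Let $h=\mathbf 1\{v\ge v_0\}$, and condition on a regression function with
residual sum of squares $D$ over $j$ observations. The log density of $\log v$
has derivative $1-j/2+D/(2v)$ on its support. This derivative is decreasing. At
any fixed distance from the mode, its magnitude is at least a constant multiple
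of $j$. Hence
\begin{equation}\label{eq:noise}
\frac{v}{\max(v_0,D/j)}\xrightarrow{\Pp}1
\qquad\text{as }j\to\infty,\text{ uniformly in }D\ge0.
\end{equation}

\subsection{A Logistic Tail Bound on the Sphere}

\begin{lemma}\label{lem:logistic}
Let $N\ge3$ and $\rho=N-2$. Let $M$ be smooth and positive on the sphere, with
$\Delta_SM\le(\rho+\eta)M$ for an even, integrable function $\eta\ge0$. Put
$\ell(u)=\log\{M(u)/M(-u)\}$ and $\delta=\E_u\eta/\rho$. Then
\[
\Pp_u(\ell>c)\le\frac1{1+e^c}+\delta c,\qquad c\ge0 .
\]
\end{lemma}

\begin{proof}
We first show that every smooth nondecreasing $b:\R\to[0,1]$ satisfies
\begin{equation}\label{eq:var}
V:=\operatorname{Var}_u b(\ell)\le\E_ub'(\ell)+\delta .
\end{equation}
Write $b$ and $b'$ for $b(\ell)$ and $b'(\ell)$. Let $g_1(u)=\log M(u)$ and
$g_2(u)=\log M(-u)$, so that $\ell=g_1-g_2$. Since $u\mapsto-u$ is an isometry
and $\eta$ is even,
\[
\Delta_Sg_j+|\nabla g_j|^2\le\rho+\eta,\qquad j=1,2 .
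\]
Define the vector field $X=(1-b)\nabla g_1+b\nabla g_2$. Then
\[
\operatorname{div}X=(1-b)\Delta_Sg_1+b\Delta_Sg_2-b'|\nabla\ell|^2,
\qquad
|X|^2\le(1-b)|\nabla g_1|^2+b|\nabla g_2|^2 .
\]
Therefore
\begin{equation}\label{eq:picone}
b'|\nabla\ell|^2\le\rho+\eta-\operatorname{div}X-|X|^2 .
\end{equation}
Let $\psi$ solve $-\Delta_S\psi=b-\E_ub$, so that $\E_u(\Delta_S\psi)^2=V$.
Integration by parts gives
\[
-\E_u\bigl[|\nabla\psi|^2\operatorname{div}X\bigr]
=2\,\E_u\nabla^2\psi(\nabla\psi,X)
\le\E_u\|\nabla^2\psi\|_{\mathrm F}^2+\E_u\bigl[|X|^2|\nabla\psi|^2\bigr].
\]
Multiply \eqref{eq:picone} by $|\nabla\psi|^2$ and integrate. By the last
display, \eqref{eq:bochner}, and \eqref{eq:grad},
\[
\E_u\bigl[b'|\nabla\ell|^2|\nabla\psi|^2\bigr]
\le\E_u\|\nabla^2\psi\|_{\mathrm F}^2+\E_u\bigl[(\rho+\eta)|\nabla\psi|^2\bigr]
\le V+\delta .
\]
We also have $V=-\E_u[b\,\Delta_S\psi]=\E_u[b'\,\nabla\ell\cdot\nabla\psi]$.
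Cauchy--Schwarz yields $V^2\le(V+\delta)\,\E_ub'$. If $V>0$, then
$\E_ub'\ge V^2/(V+\delta)\ge V-\delta$. The case $V=0$ is immediate, so
\eqref{eq:var} holds.

Now let $b_\epsilon(x)=\Phi(x/\epsilon)$ and $H(c)=\E_ub_\epsilon(\ell-c)$. Since
$\ell$ is odd, $H(0)=1/2$, and hence $H\le1/2$ on $[0,\infty)$. Applying
\eqref{eq:var} to $b_\epsilon(\cdot-c)$ gives
\[
H'(c)\le-H(c)\{1-H(c)\}+\delta+k_\epsilon(c),
\qquad
k_\epsilon(c)=\E_u\bigl[b_\epsilon(\ell-c)\{1-b_\epsilon(\ell-c)\}\bigr].
\]
Here $\int_\R k_\epsilon=\epsilon\int_\R\Phi(1-\Phi)\le\epsilon$. The function
$H_0(c)=1/(1+e^c)$ solves $H_0'=-H_0(1-H_0)$ with $H_0(0)=1/2$. Because $x(1-x)$
increases on $[0,1/2]$, we have $(H-H_0)'\le\delta+k_\epsilon$ at every $c\ge0$
where $H>H_0$. Integrating from the last point of $[0,c]$ at which $H\le H_0$
gives $H(c)\le H_0(c)+\delta c+\epsilon$. Let $\epsilon\downarrow0$ and apply
Fatou's lemma.
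\end{proof}

\subsection{Finite-Sample Results}\label{app:main}

For $m$ as in \eqref{eq:m} and a base point $x_0$, define
\[
M(u)=\int_0^\infty m(x_0+su)\,ds,\qquad T(u)=\int_0^\infty s^2m(x_0+su)\,ds .
\]
Write $h(v)=e^{-\kappa v}g(v)$ with $g$ nondecreasing. Thus $\kappa=0$ in
Theorem~\ref{thm:main} and $\kappa>0$ in Theorem~\ref{thm:proper}. Call
$(\nu,g)$ \emph{regular} if both are nonzero, $\nu$ has compact support, and $g$
is bounded and vanishes near zero. Restricting $\nu$ to the ball of radius $j$
and replacing $g$ by $\min(g,j)\mathbf 1\{v\ge1/j\}$ gives a regular pair for
all large $j$. By monotone convergence, the corresponding functions satisfy
$M^{(j)}\uparrow M$ and $T^{(j)}\uparrow T$ pointwise.

\begin{lemma}\label{lem:ray}
Let $N\ge4$. For a regular pair, $M$ is smooth and positive, and
\[
\Delta_SM\le(N-3)M+2\kappa T ,
\]
where the last term is omitted if $\kappa=0$.
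\end{lemma}

\begin{proof}
The bound
$|\nabla^k\varphi_v(x)|\le C_{k,N}\,v^{-(N+k)/2}e^{-\|x\|^2/(4v)}$ shows that
$m$ is smooth, with $|\nabla^km(x)|=O\{(1+\|x\|)^{2-N-k}\}$. Every
$u$-derivative of $m(x_0+su)$ is therefore $O\{(1+s)^{2-N}\}$, which is
integrable. Hence $M$ is smooth and may be differentiated under the integral.

Put $p_v=\varphi_v*\nu$. The heat equation $\Delta p_v=2\partial_vp_v$ and
integration by parts in $v$ give
\[
\Delta m=2\kappa m-2\int p_v\,e^{-\kappa v}\,dg(v)\le2\kappa m .
\]
In polar coordinates about $x_0$,
\[
\Delta_Sm=s^2\Delta m-s^2\partial_s^2m-(N-1)s\,\partial_sm .
\]
Integration by parts in $s$ gives $\int_0^\infty s^2\partial_s^2m\,ds=2M$ and
$\int_0^\infty s\,\partial_sm\,ds=-M$. The boundary terms at infinity are
$O(s^{3-N})$ and vanish. Thus
$\Delta_SM=(N-3)M+\int_0^\infty s^2\Delta m(x_0+su)\,ds$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
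The ratio in the statement is $M(-u)/\{M(u)+M(-u)\}$. It is less than $t$
exactly when $\ell(u)>c$, where $c=\log\{(1-t)/t\}\ge0$. By Lemma~\ref{lem:ray},
each $M^{(j)}$ satisfies the hypothesis of Lemma~\ref{lem:logistic} with
$\eta=0$. Hence $\Pp_u(\ell^{(j)}>c)\le t$. Since $0<M<\infty$ almost
everywhere, $\ell^{(j)}\to\ell$ almost everywhere. Fatou's lemma gives
$\Pp_u(\ell>c)\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $h$ is bounded and $n\ge3$, the normalizing constant of $\Pi_n$ is at most
a constant times $\int\|y-Rw\|^{2-n}\pi(dw)$. Given $R$, the vector $y$ has a
bounded density, and $\|x\|^{2-n}$ is locally integrable on $\R^n$. The
normalizing constant therefore has finite conditional expectation, and the
posterior is almost surely proper.

Let $\mathbf X=[\bar R\ \bar y]$. Define $m$ by \eqref{eq:m}, where $\nu$ is the
image of $\pi$ under $w\mapsto\bar Rw$. Let $U(\mathbf X,u)$ be the ratio in
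Proposition~\ref{prop:line} with $x_0=\bar y$, and let $u_N$ be the last
coordinate vector. The integral $\int_\R m(\bar y+su_N)\,ds$ is the normalizing
constant of $\Pi_n$. Dividing $m(\bar y+su_N)$ by it gives the predictive
density at $y_*+s$. Hence $U=U(\mathbf X,u_N)$.

For an orthogonal matrix $O$,
\[
\varphi_v(O\bar y+su_N-O\bar Rw)=\varphi_v(\bar y+sO^\top u_N-\bar Rw),
\]
so $U(O\mathbf X,u_N)=U(\mathbf X,O^\top u_N)$. The rows of $\mathbf X$ are
i.i.d.\ centered Gaussian vectors, so $O\mathbf X$ has the law of $\mathbf X$.
Take $O$ Haar distributed and independent of $\mathbf X$. Then $U$ has the law
of $U(\mathbf X,u)$, with $u$ uniform and independent of $\mathbf X$. The same
argument shows that the line integral in direction $u$ is almost surely finite.

Proposition~\ref{prop:line}, applied conditionally on $\mathbf X$, gives
$\Pp(U<t)\le t$. The upper tail follows from
$U(\mathbf X,-u)=1-U(\mathbf X,u)$.
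\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:intercept}]
Let the columns of $Q\in\R^{N\times(N-k)}$ be an orthonormal basis of
$\ker Z^\top$. Then
\[
\int\varphi_v(x-Zc)\,dc=\det(Z^\top Z)^{-1/2}\varphi_v(Q^\top x).
\]
The rank assumption implies that $u_N$ is not in the column space of $Z$, so
$Q^\top u_N\ne0$. Thus $U=U(Q^\top\mathbf X,\,Q^\top u_N/\|Q^\top u_N\|)$. The
matrix $Q^\top\mathbf X$ has $N-k\ge4$ i.i.d.\ rows with law \eqref{eq:truth}. A
fixed rotation reduces the claim to Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proper Noise Priors}\label{app:proper}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
Put $\epsilon=\kappa\mathcal R/(n-1)$. We may assume $\epsilon<1$, since
otherwise the bound is trivial for large $C$. Use $m$ and $x_0=\bar y$ from the
proof of Theorem~\ref{thm:main}, and define
\[
M_\epsilon(u)=M(u)+\epsilon M(-u),\qquad T_\epsilon(u)=T(u)+\epsilon T(-u),
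\]
\[
\ell_\epsilon(u)=\log\frac{M_\epsilon(u)}{M_\epsilon(-u)},\qquad
\eta(u)=2\kappa\max_\pm\frac{T_\epsilon(\pm u)}{M_\epsilon(\pm u)} .
\]
Note that $|\ell_\epsilon|\le\log(1/\epsilon)$. For regular pairs,
Lemmas~\ref{lem:logistic} and~\ref{lem:ray} give
\[
\Pp_u(\ell_\epsilon>c)\le\frac1{1+e^c}+\frac{c\,\E_u\eta}{n-1}.
\]
This bound passes to the limit along the regular approximations. Indeed,
$\E_uT$ is a constant multiple of $\int\|x-\bar y\|^{3-N}m(x)\,dx$. That
integral is almost surely finite because, given $\bar R$, the function $m$ is a
probability density and $\bar y$ has a bounded density. The $M^{(j)}$ are
eventually bounded below by a positive constant, and $T^{(j)}\le T$. Dominated
convergence therefore applies on the right, and Fatou's lemma on the left.

Average over the data and use rotation invariance to replace $u$ by $u_N$. With
$\delta=\E\eta/(n-1)$, we obtain
\begin{equation}\label{eq:tail}
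\Pp(\ell_\epsilon>c)=\Pp(\ell_\epsilon<-c)\le\frac1{1+e^c}+\delta c,
\qquad c\ge0 .
\end{equation}

We next show that $\delta=O(\epsilon)$. Let $y'$ be a draw from $F_n$, and let
$S$ be the sixth moment of $y'-y_*$ given all the data. Conditionally on a
posterior draw $(w,v)$ alone, $y'-y_*$ is $\mathcal N(0,\mathcal E(w)+v)$. Hence
$\E S=15\mathcal R^3$.

Given the data, weight the law of $y'-y_*$ by $1$ on one half-line and by
$\epsilon$ on the other. The resulting measure has mass
\[
\frac{M_\epsilon(\pm u_N)}{M(u_N)+M(-u_N)}\ge\tfrac12e^{-|\ell_\epsilon|},
\]
and its normalized second moment is $T_\epsilon(\pm u_N)/M_\epsilon(\pm u_N)$.
Jensen's inequality gives $\eta\le2\kappa(2Se^{|\ell_\epsilon|})^{1/3}$. By
H\"older's inequality,
\[
\delta\le7\epsilon\,\bigl(\E e^{|\ell_\epsilon|/2}\bigr)^{2/3}<\infty .
\]
On the other hand, \eqref{eq:tail} and $\sqrt\epsilon\log(1/\epsilon)\le1$ give
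\[
\E e^{|\ell_\epsilon|/2}
\le1+\int_0^{\log(1/\epsilon)}e^{c/2}(e^{-c}+\delta c)\,dc
\le3+\frac{2\delta}{\epsilon}.
\]
Thus $x=\delta/\epsilon$ is finite and satisfies $x\le7(3+2x)^{2/3}$. It is
therefore bounded by an absolute constant.

Finally, let $t=\alpha/2$ and $t_\epsilon=\{t+\epsilon(1-t)\}/(1+\epsilon)$, so
that $t\le t_\epsilon\le\min(t+\epsilon,1/2)$. The event $U<t$ is the event
$\ell_\epsilon>\log\{(1-t_\epsilon)/t_\epsilon\}$. By \eqref{eq:tail},
$\Pp(U<t)\le t+\epsilon+\delta\log(1/t)$. The upper tail obeys the same bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matching}]
Draw $(w_0,\sigma^2)$ from the prior. Then $\E c(w_0,\sigma^2)=1-\alpha$, so
\[
\E|c-(1-\alpha)|=2\,\E(1-\alpha-c)_+
\le\frac{2C\kappa\log(2/\alpha)}{n}\,\E\mathcal R .
\]
Under this joint law, a posterior draw $(w,v)$ also has the prior distribution.
Since $\mathcal E(w)\le\sigma^2+2w^\top\Sigma w+2w_0^\top\Sigma w_0$, the
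inequalities of Jensen and Minkowski give
$\E\mathcal R\le2\|v\|_{L^3(h)}+4\|w^\top\Sigma w\|_{L^3(\pi)}$.
\end{proof}

\subsection{Proofs for the Quadratic NGRC Results}\label{app:universal}

Write $\langle\cdot\rangle_j$ for the average over independent draws from the
posterior given the first $j$ observations. Thus $\langle\cdot\rangle_N$ uses
the test response.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $t<1/2$. We show that $\limsup\Pp(U<t)\le t$. The upper tail follows by
changing the signs of $y$ and $f_\theta$. Pass to a subsequence along which the
upper limit is attained.

\emph{Step 1: fitted residuals are asymptotically rotation invariant.}
Fix $k$, and let $e(\theta)\in\R^k$ collect the last $k$ residuals. First take
finitely many draws from $\langle\cdot\rangle_{N-k}$. Given the draws and the
first $N-k$ observations, the $k$ rows of residuals are i.i.d. By Condition (G)
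and L\'evy's continuity theorem, the array $(e(\theta_a),v_a)_a$ is tight. In
every subsequential limit, its rows are i.i.d.\ centered Gaussian vectors given
the limits of $\Gamma_n$ and $(v_a)$. Hence applying one orthogonal matrix to
all the $e(\theta_a)$ changes the expectation of a bounded continuous function
of the array by $o(1)$.

Put $\Lambda=\varphi_v(e(\theta))$. This function is continuous, rotation
invariant, and bounded because $v\ge v_0$. For a draw from
$\langle\cdot\rangle_{N-k}$, the variable $1/\Lambda$ is tight. So is
$1/\langle\Lambda\rangle_{N-k}$, since
$\Pp(\langle\Lambda\rangle_{N-k}<c/2)\le2\,\Pp(\Lambda<c)$. For a bounded
continuous function $F$ of the array formed from $K$ draws,
\[
\E\langle F\rangle_N
=\E\Bigl[\Bigl\langle F\prod_{a\le K}\Lambda_a\Bigr\rangle_{N-k}\,
\langle\Lambda\rangle_{N-k}^{-K}\Bigr].
\]
It follows that the array is also tight under $\E\langle\cdot\rangle_N$.
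Replacing $x^{-K}$ by $\max(x,c)^{-K}$ in the last factor costs at most
$\|F\|_\infty\Pp(\langle\Lambda\rangle_{N-k}<c)$. Approximate $\max(x,c)^{-K}$
uniformly by a polynomial on a bounded interval containing the range of
$\Lambda$. Each monomial gives a bounded continuous function of finitely many
draws from $\langle\cdot\rangle_{N-k}$. Thus asymptotic rotation invariance also
holds under $\E\langle\cdot\rangle_N$.

Now take an infinite sequence of draws from $\langle\cdot\rangle_N$. Along a
diagonal subsequence, $(e_{N+1-i}(\theta_a),v_a)_{i,a\ge1}$ converges in law to
an array $(E_{ia},V_a)_{i,a\ge1}$. For each $k$, the joint law of the first $k$
rows and $(V_a)$ is invariant under rotations of those rows. Row $1$ corresponds
to the test pair.

\emph{Step 2: the limiting residual variance is at most $V_a$.}
Under $\E\langle\cdot\rangle_N$, the variables $\min\{e_i(\theta)^2/v,\,c\}$,
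$i\le N$, are exchangeable. By \eqref{eq:noise}, their mean is at most
$1+o_{\Pp}(1)$. The mean of the last $k$ differs from the full mean by at most
$c/\sqrt k$ in $L^2$. Hence the de Finetti directing measure of
$(E_{ia}^2/V_a)_{i\ge1}$ almost surely integrates $\min(x,c)$ to at most $1$.
Letting $c\to\infty$ and using the conditional law of large numbers gives
\begin{equation}\label{eq:varbound}
\lim_{k\to\infty}\frac1k\sum_{i\le k}E_{ia}^2\le V_a\qquad\text{almost surely.}
\end{equation}

\emph{Step 3: application of the line-section inequality.}
Fix $K$ and $k\ge4$. Put $E_a=(E_{ia})_{i\le k}$ and
$D_a=\max(kV_a,\|E_a\|^2)$. On $\R^k$, define
\[
m_k(x)=\sum_{a\le K}
\left(\frac{\|x+E_a\|^2+D_a-\|E_a\|^2}{D_a}\right)^{-(k-2)/2}.
\]
For $c>0$, the function $(\|x\|^2+c)^{-(k-2)/2}$ is the Newtonian potential of a
finite measure with density proportional to $(\|x\|^2+c)^{-(k+2)/2}$. For $c=0$,
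it is the potential of a point mass. Thus Proposition~\ref{prop:line} applies to
$m_k$ at $x_0=0$. By Step 1, the uniform direction may be replaced by the first
coordinate vector $u_1$.

By \eqref{eq:varbound}, $D_a/k\to V_a$. Therefore, almost surely,
\[
m_k(su_1)=\sum_{a\le K}\left(1+\frac{2sE_{1a}+s^2}{D_a}\right)^{-(k-2)/2}
\longrightarrow\sum_{a\le K}\frac{\varphi_{V_a}(E_{1a}+s)}{\varphi_{V_a}(E_{1a})}.
\]
The convergence holds in $L^1(ds)$, since each summand is a convergent multiple
of a Student density tending to a Gaussian density. Fatou's lemma gives
\begin{equation}\label{eq:merge}
\Pp\bigl(U^{(K)}<t'\bigr)\le t'\quad(t'\le\tfrac12),\qquad
U^{(K)}=\frac{\sum_{a\le K}\Phi(E_{1a}/\sqrt{V_a})/\varphi_{V_a}(E_{1a})}
{\sum_{a\le K}1/\varphi_{V_a}(E_{1a})}.
\end{equation}

\emph{Step 4: removal of the test response.}
The density of the $n$-sample posterior with respect to the $N$-sample posterior
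is $\omega=\langle\varphi_v(e_N)\rangle_n/\varphi_v(e_N)$. Hence
$\langle\omega\rangle_N=1$ and $U=\langle\omega\,\Phi(e_N/\sqrt v)\rangle_N$. The
numerator of $\omega$ is bounded, and $1/\varphi_v(e_N)$ is tight under
$\E\langle\cdot\rangle_n$. Therefore
\[
\zeta(c):=\sup_n\E\langle\omega\mathbf 1\{\omega>c\}\rangle_N
=\sup_n\E\langle\mathbf 1\{\omega>c\}\rangle_n\longrightarrow0
\qquad(c\to\infty).
\]
Average $\omega\,\Phi(e_N/\sqrt v)$ and $\omega$ over $K$ draws from
$\langle\cdot\rangle_N$. Truncation at $c$ shows that these averages are within
$c/\sqrt K+2\zeta(c)$ of $U$ and $1$, respectively, in $L^1$. Their ratio
$U_n^{(K)}$ thus tends to $U$ in probability as $K\to\infty$, uniformly in $n$.

For fixed $K$, $U_n^{(K)}$ converges in law to $U^{(K)}$ along the subsequence.
Let $\epsilon>0$ satisfy $t+2\epsilon\le1/2$. Then \eqref{eq:merge} gives
\[
\limsup_n\Pp(U<t)\le t+2\epsilon+\sup_n\Pp\bigl(|U-U_n^{(K)}|>\epsilon\bigr).
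\]
Let $K\to\infty$ and then $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ngrc}]
It suffices to verify Condition (G) along an arbitrary admissible sequence
$(w_0,\pi)$. For fixed $t\in\R^K$ and $w_1,\dots,w_K\in\mathcal W_n$,
\[
\sum_at_ae_N(w_a)=b^\top G+\frac{G^\top AG-\operatorname{tr}A}{\sqrt2}
+\varepsilon\sum_at_a ,
\]
where $\|b\|^2+\|A\|_{\mathrm F}^2\le4B^2\|t\|_1^2$ and
$\|A\|_{\op}\le2\rho_n\|t\|_1$. Work in an eigenbasis of $A$, with eigenvalues
$a_j$. The log characteristic function of the first two terms, evaluated at $1$,
is
\[
\sum_j\left\{-\frac12\log(1-\mathrm i\sqrt2a_j)-\frac{\mathrm ia_j}{\sqrt2}
-\frac{b_j^2}{2(1-\mathrm i\sqrt2a_j)}\right\}
=-\frac{\|b\|^2+\|A\|_{\mathrm F}^2}{2}\,\{1+O(\|A\|_{\op})\}.
\]
This gives the Gaussian approximation, with $\Gamma_n$ the conditional
covariance of the residuals, which is bounded.

The posterior density of $w$ with respect to $\pi$ is a decreasing function of
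the residual sum of squares $D(w)$. The posterior mean of $D$ is therefore at
most its prior mean, whose expectation is at most $n(\sigma^2+4B^2)$. By
\eqref{eq:noise}, the draws $v_a$ are tight.
\end{proof}

\subsection{Proofs for the Width Comparison}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Put $b_0=\Sigma^{1/2}(\widehat w-w_0)$. For $K$ posterior draws, the Gram matrix
of $b_1,\dots,b_K$ tends to $PI_K$. Hence
$\sum_{a\le K}(b_a^\top b_0)^2\le Pq+o_{\Pp}(1)$. Since the draws are
exchangeable and $K$ is arbitrary, $b_1^\top b_0\to0$ in probability.

Let $\xi=y_*-r_*^\top\widehat w$ and $\chi_a=r_*^\top(\widehat w-w_a)$, so that
$e_N(w_a)=\xi+\chi_a$. The triple $(\xi,\chi_1,\chi_2)$ converges in law to
independent centered Gaussians with variances $q$, $P$, and $P$. Expanding the
square with two draws shows that, for bounded continuous $g$,
\begin{equation}\label{eq:rs}
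\langle g(\xi,\chi,v)\rangle_n-\int g(\xi,\sqrt P\,x,v_*)\varphi_1(x)\,dx
\longrightarrow0\qquad\text{in }L^2 .
\end{equation}
In particular, $F_n(r_*^\top\widehat w+s)\to\Phi(s/\sqrt{v_*+P})$ in probability
for each $s$. The endpoints of $C_B$ are therefore
$r_*^\top\widehat w\pm z\sqrt{v_*+P}+o_{\Pp}(1)$.

We compute the limiting law of $e_N$ under $\E\langle\cdot\rangle_N$ in two
ways. The $N$-sample posterior reweights $\Pi_n$ by the bounded factor
$\varphi_v(\xi+\chi)$. By \eqref{eq:rs}, we still have $v\to v_*$, and $e_N$
tends to a centered Gaussian law with variance
\[
\frac{qv_*^2}{(v_*+P)^2}+\frac{Pv_*}{v_*+P}.
\]
On the other hand, this posterior depends on the data only through
$\mathbf X^\top\mathbf X$, so $\bar y-\bar Rw$ is spherically symmetric. Since
$v_*>v_0$, \eqref{eq:noise} gives $\|\bar y-\bar Rw\|^2/N\to v_*$. The last
coordinate $e_N$ therefore tends to $\mathcal N(0,v_*)$. Equating the two
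variances gives $q=v_*+P$.

The statements about $C_B$ follow because $\xi$ tends to $\mathcal N(0,q)$. The
calibration residuals are conditionally i.i.d.\
$\mathcal N(0,\mathcal E(\widehat w))$, so $W_C\to2z\sqrt q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ridge}]
Put $H_v=vI_n+\tau^2RR^\top/p$. Up to a constant, the log marginal likelihood
divided by $n$ is
\[
L_n(v)=-\frac1{2n}\bigl(\log\det H_v+y^\top H_v^{-1}y\bigr).
\]
By orthogonal invariance of $R$, the direction of $w_0$ may be taken uniform.
Concentration of quadratic forms and the Marchenko--Pastur theorem then give
$L_n(v)\to L(v)$ in probability. The derivatives $L_n'$ are bounded in
probability on compact subsets of $[v_0,\infty)$, so the convergence is locally
uniform. Also $L_n(v)\le-\frac12\log v$. The posterior of $v$ therefore
concentrates at $v_*$.

Given $v$, the posterior of $w$ is Gaussian. With $\lambda=vp/(n\tau^2)$, its
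mean is the ridge readout $\widehat w_\lambda$, and its covariance is
$v(R^\top R+n\lambda I_p)^{-1}$. This covariance has operator norm $O(1/n)$, and
its trace converges. Moreover,
$\|\partial_\lambda\widehat w_\lambda\|\le\|\widehat w_\lambda\|/\lambda$, so
$\|\widehat w_\lambda-\widehat w_{\lambda_*}\|\to0$ in probability. Finally,
$\mathcal E(\widehat w_{\lambda_*})$ converges in probability to a constant by
\cite[proofs of Theorem~2 and Corollary~3]{PBW}. This verifies the hypotheses of
Proposition~\ref{prop:exact}.

For the last assertion, note that
\[
L'(v)=\frac12\int\frac{\sigma^2-v+(\tau_0^2-\tau^2)x}{(v+\tau^2x)^2}\,\mu(dx)>0
\qquad\text{if }v<\sigma^2\text{ and }\tau_0\ge\tau .
\]
Every maximizer is thus at least $\sigma^2>v_0$. The value $\max_{v\ge v_0}L(v)$
is convex in $\tau_0^2$. Each maximizer $v$ supplies the subgradient
$-\frac12\int x(v+\tau^2x)^{-1}\mu(dx)$, which is strictly increasing in $v$.
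The maximizer is therefore unique wherever this convex function is
differentiable, which excludes at most countably many values of $\tau_0$.
\end{proof}

\end{document}
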